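# INFIMAL CONVOLUTION AND OPTIMAL TIME CONTROL: EXISTENCE AT EVERY INITIAL POINT FOR TYPICAL DATA IN SEPARABLE SUPERREFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimal time problem whose constant dynamics is a bounded convex body with the origin in its interior and whose target function is lower semicontinuous and bounded from below. The classical generic existence theorems fix the target and discard a meager set of initial points. We show that one can instead discard a meager set of data and keep all initial points. In a separable superreflexive Banach space, for a typical dynamics and a typical target, every minimizing sequence at every initial point has a convergent subsequence. The same holds for a typical target when the dynamics is the unit ball of $\ell_p$ or $L_p[0,1]$, $1<p<\infty$. In particular, for the Hausdorff distance, most closed subsets of a separable Hilbert space are proximinal. The conclusion is reversed in every nonreflexive space, and also for a suitable locally uniformly convex norm on $\ell_2$: for an open dense set of data, some initial point has no optimal trajectory.

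**Key words.** minimal time projection, infimal convolution, proximinal set, approximative compactness, Baire category, superreflexive space

**AMS subject classifications.** Primary, 49J27, 41A65; Secondary, 49K40, 46B20, 54E52

## 1. Introduction.

Let $X$ be a real Banach space, $G\subset X$ a closed bounded convex set with $0\in\operatorname{int}G$, and $f:X\to\mathbb R\cup\{+\infty\}$ a proper lower semicontinuous (lsc) function bounded from below. A state $x$ is steered with velocities in $-G$, and the cost is the elapsed time plus the value of $f$ at the final state. If $\rho_G$ is the Minkowski gauge of $G$, the optimal cost is the infimal convolution

$$T_f(x)=\inf_{y\in X}\big(f(y)+\rho_G(x-y)\big), \tag{1.1}$$

and the optimal final states form the minimal time projection set

$$\Pi_f(x)=\{y\in X:\ f(y)+\rho_G(x-y)=T_f(x)\}. \tag{1.2}$$

An optimal trajectory from $x$ exists exactly when $\Pi_f(x)\neq\emptyset$. For the unit ball and the indicator function $\psi_C$ of a closed set $C$, this is the nearest point problem.

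Ivanov and Thibault [14] assume $\Pi_f(x)\ne\emptyset$ in several of their subdifferential formulas, and in [15] they give sufficient conditions for it. Their criterion for nonconvex targets in reflexive spaces [15, Theorem 3.5] applies at points where $T_f$ has a suitable Fréchet subgradient. Like the classical theorems recalled in section 2, it leaves out an exceptional set of initial points. We ask whether one arbitrarily small change of the target can remove this set entirely.

Say that (1.1) is *everywhere well posed* if, for every $x\in X$, each minimizing sequence has a convergent subsequence. Uniqueness is not required. Then $\Pi_f$ has nonempty compact values and is upper semicontinuous on $X$. The word *typical* refers to Baire category for the Hausdorff distance between dynamics, between closed sets, or between epigraphs. We prove the following.

- If $G$ is the unit ball of $\ell_p$ or $L_p[0,1]$, $1<p<\infty$, the problem is everywhere well posed for a typical target function and for a typical closed target set (Theorem 5.2).
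- If $X$ is separable and superreflexive, the same holds for a typical dynamics and for a typical equivalent norm (Theorem 5.5).
- If $X$ is not reflexive, then for an open dense set of pairs $(G,f)$ some $\Pi_f(x)$ is empty (Theorem 6.2). For a certain locally uniformly convex norm on $\ell_2$, this happens for an open dense set of targets (Theorem 6.3).

The paper is organized as follows. Section 2 discusses earlier work and introduces the spaces of data. Section 3 contains a selection lemma, which leaves only finitely many nearly optimal competitors at each point. In section 4 the competitors are realized by small pieces of a new target, under a geometric condition on $G$. This condition is verified in section 5. The negative results are in section 6.

## 2. Preliminaries.

For a fixed closed set, Stechkin [22] proved that nearest points exist for a residual set of points when $X$ is uniformly convex. Lau [19] extended this to reflexive spaces with the Kadec property, and Konyagin [17] showed that these assumptions are necessary. See [2, 3] for proofs and a survey, [5] for target functions, and [6] for general dynamics. In uniformly convex spaces the exceptional set is $\sigma$-porous [9], but even in $\ell_2$ it need not be Haar null [10].

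Reich and Zaslavski let the set vary as well. They obtained well-posedness for typical pairs consisting of a set and a point [20], and for typical bounded convex sets at all points of a prescribed compact set [21]. Topalova and Zlateva [24] use one perturbation for a convergent sequence of functions. Here one perturbation has to serve all points of an infinite dimensional space.

The obvious approximations do not achieve this. A set within Hausdorff distance $1/4$ of the unit sphere of $\ell_2$ is never weakly closed. Fonf and Lindenstrauss [13, Proposition 2.1] showed that no countable set at finite Hausdorff distance from the whole of $\ell_2$ is proximinal. We know of no earlier proof even that proximinal sets are dense among the closed subsets of $\ell_2$.

From now on $X$ is infinite dimensional, with closed unit ball $\mathbb B$. Let $\mathcal G$ be the set of dynamics described in section 1 and $\mathcal G_s$ the subset of symmetric ones, that is, of unit balls of equivalent norms. With the Hausdorff distance, each is an open subset of a complete metric space. Convergence in $\mathcal G$ means uniform convergence of the gauges on bounded sets. Each $G\in\mathcal G$ admits constants $0<\alpha\le1\le\beta$ with

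$$\alpha\|x\|\le\rho_G(x)\le\beta\|x\|\quad\forall x\in X. \tag{2.1}$$

We use three complete metric spaces of targets.

- $\mathcal F$ consists of the proper lsc functions bounded from below. The distance $d(f,g)$ is the minimum of $1$ and the Hausdorff distance of the epigraphs, for the maximum norm on $X\times\mathbb R$.
- $\mathcal C\subset\mathcal F$ consists of the nonempty closed sets, identified with their indicator functions.
- $\mathcal U$ consists of the bounded uniformly continuous functions, with the supremum norm. This norm dominates $d$.

We add a superscript $G$ to $T_f$ and $\Pi_f$ when the dynamics varies. Put

$$\Pi_f(x,\eta)=\{y:\ f(y)+\rho_G(x-y)\le T_f(x)+\eta\}.$$

Let $\chi(A)$ be the infimum of the radii $r$ such that finitely many balls of radius $r$ cover $A$, and set

$$\mu_n(G,f)=\inf_{\eta>0}\ \sup_{\|x\|\le n}\chi\big(\Pi_f^G(x,\eta)\big). \tag{2.2}$$

These numbers increase with $n$. If they all vanish, every minimizing sequence is totally bounded, so the problem is everywhere well posed.

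Let $\mathcal F_n$ be the set of $f\in\mathcal F$ such that $f\ge-n$ and $f(y)\le n$ for some $y\in n\mathbb B$. These sets increase and cover $\mathcal F$. For $f\in\mathcal F_n$ and $\|x\|\le n$ one has $T_f(x)\le n+2\beta n$, whence

$$\Pi_f(x,1)\subset R\mathbb B,\qquad R:=n+(2n+2\beta n+1)/\alpha. \tag{2.3}$$

**LEMMA 2.1.** *Let $G\in\mathcal G$, $n\in\mathbb N$, and $\eta,\varepsilon\in(0,1]$. There are a neighborhood $\mathcal N$ of $G$ and $\kappa>0$ such that*

$$|T_g^{G'}(x)-T_f^G(x)|\le\eta/4,\qquad \Pi_g^{G'}(x,\eta/2)\subset\Pi_f^G(x,\eta)+\varepsilon\mathbb B$$

*whenever $G'\in\mathcal N$, $f\in\mathcal F_n$, $g\in\mathcal F$, $d(f,g)<\kappa$, and $\|x\|\le n$. In particular, each $\mu_m$ is upper semicontinuous on $\mathcal G\times\mathcal F$.*

*Proof.* Take $\kappa\le\varepsilon$ and let $\mathcal N$ be so small that its members satisfy (2.1) with $\alpha/2$ and $2\beta$. Then $g\in\mathcal F_{n+1}$. By (2.3), the $1$-minimizers of both problems lie in a fixed ball. A $1$-minimizer of either problem can be moved by at most $\kappa$ so that the other target exceeds the original one by at most $\kappa$. The objective then increases by at most $(1+2\beta)\kappa$ plus the supremum of $|\rho_G-\rho_{G'}|$ over a fixed ball. For small $\kappa$ and $\mathcal N$ this is at most $\eta/4$, and both assertions follow. ∎

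We use the theorems of Enflo [12] and Asplund [1]: a superreflexive space has an equivalent norm that is both uniformly convex and uniformly smooth. Duals and finite products of superreflexive spaces are superreflexive. Standard facts on uniformly convex and uniformly smooth functions can be found in [4].

## 3. On the selection of finitely many competitors.

An *exhaustion* of $X$ is an increasing sequence $(E_k)$ of finite dimensional subspaces with dense union.

The next lemma selects a sequence from a family of translates of a smooth function. Each selected function is lowered by a small multiple of the distance to some $E_k$. At any fixed point this reduction tends to zero along the sequence. Nevertheless, one term beats all sufficiently late terms by a margin that does not depend on the point. The proof uses pointwise limits of translates, like the types of Krivine and Maurey [18], and a finite stratification in the spirit of Szlenk [23].

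**LEMMA 3.1.** *Let $X$ be separable and superreflexive, $(E_k)$ an exhaustion, $D=n\mathbb B$, and $\delta>0$. Let $\tau:X\to\mathbb R$ be Lipschitz with uniformly continuous Fréchet derivative. There is $r>0$ such that for every $\gamma>0$ there is $\eta\in(0,\gamma/2]$ with the following property.*

*Suppose that $T:D\to\mathbb R$ is bounded and that the functions $\phi_v=c_v+\tau(\cdot-z_v)$, $v\in D$, satisfy*

$$|\phi_v(v)-T(v)|\le\eta,\qquad \phi_v(x)\ge T(x)+\gamma\quad\text{if }x\in D,\ \|x-v\|>r. \tag{3.1}$$

*Then there is a finite or infinite sequence $(v_i,k_i,b_i)$ in $D\times\mathbb N\times[0,\gamma]$, with $k_i\to\infty$ if it is infinite, such that the functions $\Phi_i=\phi_{v_i}+b_i$ satisfy*

$$\inf_i\big[\Phi_i(x)-\delta\operatorname{dist}(x,E_{k_i})\big]\le\min\Big\{T(x)+\gamma,\ \liminf_i\Phi_i(x)-3\eta\Big\}\quad\forall x\in D. \tag{3.2}$$

*For a finite sequence the lower limit is read as $+\infty$.*

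*Proof.* Choose $0<r\le\min\{1,\delta/6\}$ such that $\|\tau'(u)-\tau'(u')\|\le\delta/6$ when $\|u-u'\|\le8r$. Let $L$ be a Lipschitz constant of $\tau$. Give $X\times X^*$ an equivalent uniformly convex norm $|\cdot|$ that dominates the norms of both coordinates, and let $M$ bound it on $D\times L\mathbb B_{X^*}$. There is $\theta\in(0,1]$ such that

$$|w|,|w'|\le t\le M+1,\quad \tfrac12|w+w'|>t-\theta\quad\Longrightarrow\quad|w-w'|\le r. \tag{3.3}$$

Put $J=\lceil M/\theta\rceil$ and $\eta=\gamma/(4J+2)$. These constants do not depend on $T$ or on the family $(\phi_v)$.

*Step 1: a compact space.* Let $\Omega$ be the closure of the set of triples $\omega_v=(\phi_v,v,\phi_v'(v))$, for pointwise convergence in the first entry and weak convergence in the other two. The functions $\phi_v$ are $L$-Lipschitz and pointwise bounded, and $X$ is separable and reflexive. Hence $\Omega$ is compact and metrizable, and the first entries converge uniformly on compact sets. Fix a metric on $\Omega$ bounded by $1$.

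Write $\omega=(\phi_\omega,v_\omega,v^*_\omega)$ and $w_\omega=(v_\omega,v^*_\omega)$. The sets

$$\Omega_j=\{\omega\in\Omega:\ |w_\omega|\le j\theta\},\qquad -1\le j\le J,$$

are closed, with $\Omega_{-1}=\emptyset$ and $\Omega_J=\Omega$.

Call $\omega$ *active at* $x\in D$ if $\phi_\omega(x)<T(x)+\gamma$. This is an open condition on $\omega$. If $\omega$ is active at $x$, then

$$\|v_\omega-x\|\le r,\qquad|\phi_\omega(x_1)-\phi_\omega(x_2)-\langle v^*_\omega,x_1-x_2\rangle|\le\tfrac\delta6\|x_1-x_2\| \tag{3.4}$$

for all $x_1,x_2\in x+7r\mathbb B$. For $\omega=\omega_v$ this follows from (3.1) and the mean value inequality. The general case follows by passing to the limit.

*Step 2: cells.* For $\omega\in\Omega_j\setminus\Omega_{j-1}$, let $\Delta(\omega)>0$ be the distance from $\omega$ to $\Omega_{j-1}$, with $\Delta(\omega)=1$ if that set is empty. Choose $k(\omega)\ge1/\Delta(\omega)$ such that $\operatorname{dist}(v_\omega,E_{k(\omega)})\le r$. Then choose an open neighborhood $U(\omega)$ in $\Omega$, of radius at most $\Delta(\omega)$, such that

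(a) $|w_{\omega'}-w_\omega|\le r$ for all $\omega'\in U(\omega)\cap\Omega_j$;

(b) $|\phi_{\omega'}-\phi_\omega|\le\eta/2$ on $E_{k(\omega)}\cap(n+3)\mathbb B$ for all $\omega'\in U(\omega)$.

Property (a) can be arranged by (3.3), since $\frac12|w_\omega+w_{\omega'}|>(j-1)\theta$ is an open condition on $\omega'$ and holds at $\omega'=\omega$.

For each $j$ and each integer $m\ge0$, the part of $\Omega_j\setminus\Omega_{j-1}$ where $2^{-m-1}\le\Delta\le2^{-m}$ is compact. Cover it by finitely many sets $U(\omega)$ centered in it, and call them *cells of level $j$*. Along any infinite sequence of distinct cells, the values of $\Delta$ at the centers tend to zero.

*Step 3: the sequence.* Consider a cell $U=U(\omega)$ of level $j$. Discard it if no point of $U\cap\Omega_j$ is active at a point of $D$. Otherwise choose $\hat\omega\in U\cap\Omega_j$ active at some $\hat x\in D$. It is the limit of triples $\omega_v$ that lie in $U$ and are active at $\hat x$. By Mazur's theorem, finitely many of them, indexed by $v\in F_U$, have a convex combination of derivatives with

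$$\Big\|\sum_{v\in F_U}\lambda_v\phi_v'(v)-v^*_{\hat\omega}\Big\|\le r. \tag{3.5}$$

Enumerate the triples $(v,k(\omega),4j\eta)$, $v\in F_U$, over all retained cells. If the resulting sequence is infinite, then $k_i\to\infty$.

*Step 4: the estimates.* Fix $x\in D$ and put

$$a=\min\{\phi_\omega(x)+4j\eta:\ 0\le j\le J,\ \omega\in\Omega_j\}.$$

Testing with $\omega_x$ gives $a+\eta\le T(x)+\gamma$. A minimizing pair $(\omega',j)$ therefore has $\omega'$ active at $x$, and minimality gives $\omega'\notin\Omega_{j-1}$. So $\omega'$ lies in a retained cell $U=U(\omega)$ of level $j$.

By (a) and (3.4), both $x$ and $\hat x$ lie within $2r$ of $v_\omega$. Let $\bar x$ be a nearest point to $x$ in $E_{k(\omega)}$, and put $t=\|x-\bar x\|$. Then $t\le3r$, so $\|\bar x\|\le n+3$, and both $x$ and $\bar x$ lie in $(x+7r\mathbb B)\cap(\hat x+7r\mathbb B)$. By (a) and (3.5), the convex combination in (3.5) is within $3r$ of $v^*_{\omega'}$. Using (3.4), then (b), then (3.4) again, we obtain

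$$\begin{aligned}\sum\lambda_v\phi_v(x)&\le\sum\lambda_v\phi_v(\bar x)+\Big\langle\sum\lambda_v\phi'_v(v),x-\bar x\Big\rangle+\tfrac\delta6t\\&\le\phi_{\omega'}(\bar x)+\eta+\langle v^*_{\omega'},x-\bar x\rangle+\big(3r+\tfrac\delta6\big)t\\&\le\phi_{\omega'}(x)+\eta+\delta t.\end{aligned}$$

Thus the left side of (3.2) is at most $a+\eta$.

Finally, any infinite sequence of distinct indices has a subsequence along which the level $j$ is constant and $\omega_{v_i}$ converges to some $\omega''$. Since $\Delta\to0$ at the centers, $\omega''\in\Omega_{j-1}$. Along this subsequence,

$$\Phi_i(x)\to\phi_{\omega''}(x)+4j\eta\ge a+4\eta.$$

This proves (3.2). ∎

## 4. Well-posedness at every point through flexible dynamics.

The reduction $-\delta\operatorname{dist}(x,E_k)$ in Lemma 3.1 depends on the initial point, while a target cannot. We shall produce it by replacing a point $z$ of the target with many nearby points, one for each initial point.

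A *kernel* is a Lipschitz convex function on $X$ that is uniformly convex on bounded sets and has a uniformly continuous Fréchet derivative.

**DEFINITION 4.1.** Let $S\ge1$ and $0<\varepsilon<1$. A dynamics $G$ is *$(S,\varepsilon)$-flexible* if there are a kernel $\tau$, an exhaustion $(E_k)$, and $\delta>0$ with the following properties.

(F1) $|\tau-\rho_G|\le\varepsilon$ on $2S\mathbb B$.

(F2) For all $x,z\in S\mathbb B$, $k\in\mathbb N$, and $\xi>0$, there is $y\in z+\varepsilon\mathbb B$ such that

$$\rho_G(x'-y)-\rho_G(x-y)\ge\tau(x'-z)-\tau(x-z)+\delta\operatorname{dist}(x,E_k)-\xi\quad\forall x'\in E_k\cap S\mathbb B.$$

Let $\mathcal G_n$ be the set of $G\in\mathcal G$ such that for every $f\in\mathcal F_n$ there is $g\in\mathcal F$ with $d(f,g)\le1/n$ and $\mu_n(G,g)<1/n$.

**PROPOSITION 4.2.** *Let $X$ be separable and superreflexive. Given $n,\alpha,\beta$, let $R$ be as in (2.3), and put $S=R+1$ and $\varepsilon=1/((8+\beta)n)$. Every $(S,\varepsilon)$-flexible $G$ satisfying (2.1) lies in the interior of $\mathcal G_n$.*

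*Proof.* Write $\rho=\rho_G$ and $D=n\mathbb B$. Decreasing $\delta$, we may assume $\delta n\le\varepsilon$. Put $\lambda=\varepsilon/(2S(1+\beta))$, so that $\lambda\|u\|\le\varepsilon$ and $\lambda|\tau(u)|\le\varepsilon$ on $2S\mathbb B$. Take $r$ from Lemma 3.1. By uniform convexity there is $\gamma\in(0,\varepsilon]$ such that

$$\tau(u')+\lambda\tau(u)\ge(1+\lambda)\,\tau\Big(\frac{u'+\lambda u}{1+\lambda}\Big)+\gamma\quad\text{if }u,u'\in2S\mathbb B,\ \|u-u'\|>r. \tag{4.1}$$

Take the corresponding $\eta$ from Lemma 3.1.

Let $f\in\mathcal F_n$, and put

$$T(x)=\inf_{z\in R\mathbb B}\Big[f(z)+(1+\lambda)\,\tau\Big(\frac{x-z}{1+\lambda}\Big)\Big],\qquad x\in D.$$

By (2.3), (F1), and the homogeneity of $\rho$, we have $|T-T_f|\le2\varepsilon$ on $D$. For $v\in D$, choose $\bar z_v\in R\mathbb B$ attaining $T(v)$ to within $\eta$, and set

$$u_v=\frac{v-\bar z_v}{1+\lambda},\qquad z_v=\bar z_v+\lambda u_v,\qquad\phi_v(x)=f(\bar z_v)+\lambda\tau(u_v)+\tau(x-z_v).$$

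Then $z_v\in S\mathbb B$ and $v-z_v=u_v$, which gives the first condition in (3.1). The second is (4.1) with $u=u_v$ and $u'=x-z_v$, because $u'-u=x-v$ and $u'+\lambda u=x-\bar z_v$.

Let $(v_i,k_i,b_i)$ be given by Lemma 3.1, and denote the left side of (3.2) by $m(x)$. For each $i$ and each $x\in D$, let $y_{i,x}$ be given by (F2) with $z=z_{v_i}$, $k=k_i$, and $\xi=1/i$. Put

$$a_{i,x}=\Phi_i(x)-\delta\operatorname{dist}(x,E_{k_i})-\rho(x-y_{i,x})-4\varepsilon. \tag{4.2}$$

Then (F2) reads

$$a_{i,x}+\rho(x'-y_{i,x})\ge\Phi_i(x')-4\varepsilon-1/i\quad\forall x'\in E_{k_i}\cap S\mathbb B. \tag{4.3}$$

Let $g$ be the function whose epigraph is the closure of the union $A$ of $\operatorname{epi}f$ and all half-lines $\{y_{i,x}\}\times[a_{i,x},\infty)$. We have

$$\|y_{i,x}-\bar z_{v_i}\|\le2\varepsilon,\qquad|a_{i,x}-f(\bar z_{v_i})|\le(8+\beta)\varepsilon.$$

For the second bound, note that $|\tau(x-z_{v_i})-\rho(x-y_{i,x})|\le(1+\beta)\varepsilon$, and that each of $\lambda|\tau(u_{v_i})|$, $b_i$, and $\delta\operatorname{dist}(x,E_{k_i})$ is at most $\varepsilon$. Hence $d(f,g)\le1/n$ and $g\in\mathcal F_{n+1}$.

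Now fix $x\in D$. By (4.2) and (3.2),

$$T_g(x)\le m(x)-4\varepsilon\le T_f(x)-\varepsilon.$$

If $y\in\Pi_g(x,\eta)$, then $(y,g(y))$ is a limit of points $(y',a')\in A$ with

$$a'+\rho(x-y')<T_g(x)+2\eta. \tag{4.4}$$

No point of $\operatorname{epi}f$ satisfies (4.4), since $2\eta\le\varepsilon$. If the sequence of indices is infinite, then $\operatorname{dist}(x,E_{k_i}\cap S\mathbb B)\to0$. The functions in (4.3) have a common Lipschitz constant, so

$$\liminf_i\ \inf_{x''\in D}\big[a_{i,x''}+\rho(x-y_{i,x''})\big]\ge\liminf_i\Phi_i(x)-4\varepsilon\ge T_g(x)+3\eta.$$

Thus only finitely many indices $i$ contribute points satisfying (4.4). It follows that $\Pi_g(x,\eta)$ is covered by finitely many balls $z_{v_i}+\varepsilon\mathbb B$.

The number $\eta$ does not depend on $f$. Lemma 2.1, applied with $n+1$, therefore gives one neighborhood of $G$ on which $\mu_n(G',g)\le2\varepsilon<1/n$ for all the functions $g$ just constructed. ∎

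**THEOREM 4.3.** *Let $G\in\bigcap_n\mathcal G_n$. In each of the spaces $\mathcal F$, $\mathcal C$, and $\mathcal U$, the targets $f$ with $\mu_m(G,f)=0$ for all $m$ form a dense $G_\delta$ set. In particular, this holds if $X$ is separable and superreflexive and $G$ is $(S,\varepsilon)$-flexible for all $S$ and $\varepsilon$.*

*Proof.* The set in question is $\bigcap_m\{f:\mu_m(G,f)<1/m\}$, and each term is open by Lemma 2.1. We prove that each term is dense. Fix $m$ and a target $f$. For large $n$ there is $g\in\mathcal F$ with $d(f,g)\le1/n$ and $\mu_m(G,g)<1/n$. This settles the case of $\mathcal F$. Below, $\rho=\rho_G$ and $0<\eta\le1/n$.

Let $f=\psi_C$. Then $g\ge-1/n$, every point of $\operatorname{dom}g$ is at distance at most $1/n$ from $C$, and $T_g\le(1+\beta)/n$ on $C$. Put $c=(1+2\beta)/n$ and $C'=\{T_g\le c\}$. This closed set contains $C$ and $\operatorname{dom}g$. For each $y'\in C'$ there is $y$ with

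$$g(y)+\rho(y'-y)\le c+\eta/2,\qquad\text{hence}\qquad\|y'-y\|\le(c+2/n)/\alpha. \tag{4.5}$$

In particular, $d(C,C')=O(1/n)$.

If $x\notin C'$, every segment from $\operatorname{dom}g$ to $x$ contains a point where $T_g=c$. Splitting the segment there gives $T_g(x)\ge c+T_{C'}(x)$. Consequently, for $y'\in\Pi_{C'}(x,\eta/2)$, the point $y$ in (4.5) lies in $\Pi_g(x,\eta)$. If $x\in C'$, then $\Pi_{C'}(x,\eta/2)\subset x+(\eta/\alpha)\mathbb B$. Hence $\mu_m(G,C')=O(1/n)$, which settles the case of $\mathcal C$.

Let $f\in\mathcal U$. For $M\ge2$, let $f_M$ and $g_M$ be the infimal convolutions of $f$ and $g$ with $M\rho$. Then $f_M\to f$ uniformly as $M\to\infty$, and $|g_M-f_M|\le(1+M\beta)/n$. So $g_M\in\mathcal U$ is close to $f$ if first $M$ and then $n$ is large. Also $T_{g_M}=T_g$.

Given $y'\in\Pi_{g_M}(x,\eta/2)$, choose $y$ with $g(y)+M\rho(y'-y)\le g_M(y')+\eta/2$. Then

$$g(y)+\rho(x-y)+(M-1)\rho(y'-y)\le T_g(x)+\eta.$$

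Thus $y\in\Pi_g(x,\eta)$ and $\|y'-y\|\le\eta/\alpha$. Therefore $\mu_m(G,g_M)\le\mu_m(G,g)$.

The last assertion follows from Proposition 4.2. ∎

## 5. The spaces $L_p$ and typical dynamics.

Call a dynamics, or its gauge, *round* if the square of the gauge is uniformly convex and uniformly Fréchet differentiable on bounded sets. A norm is round exactly when it is uniformly convex and uniformly smooth.

**LEMMA 5.1.** *If $\tilde\rho$ is a round gauge on $X\times\mathbb R$, then $\tau=\tilde\rho(\cdot,1)$ is a kernel.*

*Proof.* The function $\tau$ is convex and Lipschitz. The derivative of $\tilde\rho$ is homogeneous of degree zero, so it is uniformly continuous outside every neighborhood of the origin.

Let $a=(u,1)$ and $b=(u',1)$, and put $\hat a=a/\tilde\rho(a)$ and $\hat b=b/\tilde\rho(b)$. Sublinearity gives

$$\tilde\rho(a)+\tilde\rho(b)-\tilde\rho(a+b)\ge\min\{\tilde\rho(a),\tilde\rho(b)\}\,\big(2-\tilde\rho(\hat a+\hat b)\big).$$

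On bounded sets, $\|u-u'\|$ is at most a constant times $\|\hat a-\hat b\|$, because $u$ is the quotient of the two coordinates of $\hat a$. The uniform convexity of $\tau$ on bounded sets follows. ∎

**THEOREM 5.2.** *Let $1<p<\infty$. Let $X$ be $\ell_p$ or $L_p([0,1];Y)$, where $Y\ne\{0\}$ is a separable Banach space with a uniformly convex and uniformly smooth norm. For $G=\mathbb B$, the problem (1.1) is everywhere well posed for a residual set of targets in each of $\mathcal F$, $\mathcal C$, and $\mathcal U$.*

*Proof.* These spaces are separable, and their norms are round by Day's theorem [8] and duality. By Theorem 4.3, it suffices to prove flexibility for given $S$ and $\varepsilon$. Let $x,z\in S\mathbb B$, and write $t=\operatorname{dist}(x,E_k)\le S$.

(a) Let $X=L_p([0,1];Y)$, with any exhaustion. Choose $\kappa\in(0,1)$ with $3S\kappa^{1/p}<\varepsilon$, and put

$$\tau(u)=\big((1-\kappa)\|u\|^p+\kappa S^p\big)^{1/p}.$$

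This is a kernel by Lemma 5.1, and $|\tau(u)-\|u\||\le2S\kappa^{1/p}$ on $2S\mathbb B$.

Write $x=\bar x+te$, where $\bar x\in E_k$ and $\|e\|=\operatorname{dist}(e,E_k)=1$. The point $w=\bar x+Se$ satisfies

$$\|x-w\|=S-t,\qquad\|x'-w\|\ge S\quad\forall x'\in E_k.$$

Let $A_m=\bigcup_{l=0}^{m-1}[l/m,(l+\kappa)/m]$. Let $y_m$ equal $w$ on $A_m$ and $z$ elsewhere. The characteristic functions of $A_m$ converge weak$^*$ to the constant $\kappa$. Hence

$$\|x'-y_m\|^p\to(1-\kappa)\|x'-z\|^p+\kappa\|x'-w\|^p$$

for every $x'\in X$, uniformly on compact sets. Taking $x'=z$ shows that $\|y_m-z\|<\varepsilon$ for large $m$.

For $x'\in E_k$ the limit is at least $\tau(x'-z)^p$. For $x'=x$ it is at most $\tau(x-z)^p-\kappa S^{p-1}t$. Since $\tau(x-z)\le2S$, we get

$$\lim_m\|x-y_m\|\le\tau(x-z)-\delta t,\qquad\delta=\kappa/(p2^{p-1}).$$

So (F2) holds with $y=y_m$ for large $m$.

(b) Let $X=\ell_p$ with unit vectors $e_m$, and let $E_k$ be the span of $e_1,\dots,e_k$. Let $Q$ erase the first $k$ coordinates. Put $s=\varepsilon/4$ and $\tau(u)=(\|u\|^p+s^p)^{1/p}$. This is a kernel satisfying (F1).

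Write $Qx=te$ with $\|e\|=1$ and $Qe=e$, and let $\varphi(\theta)=\|Qz+\theta e\|^p$. There is $\sigma\in(0,s]$, depending only on $S,s,p$, such that $|\varphi(\sigma)-\varphi(0)|\le s^p$. Set

$$y_m=z+\sigma e+\big(s^p+\varphi(0)-\varphi(\sigma)\big)^{1/p}e_m.$$

Then $\|y_m-z\|\le3s<\varepsilon$, and $\|x'-y_m\|\to\tau(x'-z)$ for $x'\in E_k$, uniformly on compact sets. Moreover,

$$\lim_m\|x-y_m\|^p-\tau(x-z)^p=-\int_{-t}^0\big(\varphi'(\theta+\sigma)-\varphi'(\theta)\big)\,d\theta\le-ct.$$

Here $c>0$ depends only on $S,\sigma,p$, since $\|\cdot\|^p$ is uniformly convex on bounded sets. We obtain (F2) as in (a). ∎

**COROLLARY 5.3.** *Let $X$ be a separable Hilbert space, $\ell_p$, or $L_p[0,1]$, with $1<p<\infty$. The approximatively compact sets are residual among the nonempty closed subsets of $X$. In particular, every nonempty closed set is a Hausdorff limit of proximinal sets.*

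*Proof.* For $G=\mathbb B$ and $f=\psi_C$, being everywhere well posed is the definition of approximative compactness. Apply Theorem 5.2 in $\mathcal C$, noting that a separable Hilbert space is isometric to $\ell_2$. ∎

Uniqueness at every point cannot be added. In a Hilbert space, an approximatively compact set with unique nearest points is convex [11], and the nonconvex sets form a nonempty open subset of $\mathcal C$.

In a general space we obtain flexibility by putting corners on the dynamics.

**LEMMA 5.4.** *Let $G_0$ be round with gauge $\rho_0$, and let $0<\theta<1$. Let $W\subset\operatorname{bd}G_0$ be a nonempty set whose distinct points have mutual distances bounded away from zero. Let $G$ be the closed convex hull of $(1-\theta)G_0\cup W$. Then $\rho_G=1$ on $W$, and for some $c>0$*

$$\rho_G(u)\ge\rho_0(u)+c\operatorname{dist}(u,\mathbb R_+W)\quad\forall u\in X. \tag{5.1}$$

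*Proof.* The first assertion follows from $W\subset G\subset G_0$. For (5.1) we may assume $\rho_0(u)=1$. Put $x^*=\rho_0'(u)$, and let $\alpha$ be as in (2.1) for $G_0$. By uniform convexity there is $\theta'\in(0,\theta]$, independent of $u$, such that at most one $w\in W$ satisfies $\langle x^*,w\rangle>1-\theta'$.

If there is no such point, then $x^*\le1-\theta'$ on $G$, and $\rho_G(u)\ge1+\theta'\ge1+\alpha\theta'\|u\|$.

Otherwise let $w$ be that point. Choose $y^*$ of norm $c_0=\alpha\theta'/2$ with $\langle y^*,u-w\rangle=c_0\|u-w\|$. Then $|y^*|\le\theta'/2$ on $G_0$. On $(1-\theta)G_0\cup(W\setminus\{w\})$ we have

$$x^*+y^*\le1-\theta'/2\le1+\langle y^*,w\rangle.$$

Hence $x^*+y^*\le1+\langle y^*,w\rangle$ on all of $G$, and

$$\rho_G(u)\ge\frac{1+\langle y^*,u\rangle}{1+\langle y^*,w\rangle}\ge1+\frac{c_0}2\|u-w\|.$$

So $c=c_0/2$ works in both cases. ∎

**THEOREM 5.5.** *Let $X$ be separable and superreflexive. There is a residual set of dynamics $G\in\mathcal G$ for each of which the problem (1.1) is everywhere well posed for a residual set of targets in $\mathcal F$, in $\mathcal C$, and in $\mathcal U$. The everywhere well posed pairs $(G,f)$ are also residual in each of the three product spaces. The same statements hold with $\mathcal G_s$ in place of $\mathcal G$.*

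*Proof.* We show that, for any $S$ and $\varepsilon$, the $(S,\varepsilon)$-flexible dynamics are dense in $\mathcal G$ and in $\mathcal G_s$. This is enough. Indeed, the constants in (2.1) can be chosen locally constant, so Proposition 4.2 shows that each $\mathcal G_n$ has dense interior, and Theorem 4.3 applies on their intersection. The set of pairs at which all $\mu_m$ vanish is then dense, and it is a $G_\delta$ by Lemma 2.1.

*Step 1: round dynamics are dense.* Let $|\cdot|$ be an equivalent round norm. For $G\in\mathcal G$ and $\lambda>0$, consider the infimal convolution of $\rho_G^2+\lambda|\cdot|^2$ with $\lambda^{-1}|\cdot|^2$. On bounded sets, it is uniformly convex because both terms are, and uniformly differentiable because the second term is. It is positively homogeneous of degree two and tends to $\rho_G^2$ uniformly on bounded sets as $\lambda\to0$. Its square root is the required round gauge, and is symmetric if $G$ is.

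*Step 2: the construction.* Fix a round $G_0$ with gauge $\rho_0$, and small $\sigma\in(0,\varepsilon)$ and $\theta\in(0,1)$. Let $(u_j)$ be a sequence in $2S\mathbb B$ having every point of that ball as a cluster point. Choose inductively an exhaustion $(E_j)$ and unit vectors $e_j$ such that

$$u_1,\dots,u_j,\ e_1,\dots,e_{j-1}\in E_j,\qquad\operatorname{dist}(e_j,E_j)=1.$$

Passing to a subsequence of $(e_j,E_j)$ while keeping $(u_j)$ preserves these properties. By separability we may therefore assume that

$$\tilde\rho(u,t)=\lim_j\rho_0(u+t\sigma e_j)$$

exists for all $(u,t)\in X\times\mathbb R$. We have

$$\liminf_j\|u+t\sigma e_j\|\ge\max\{\sigma|t|,\|u\|/2\}.$$

So $\tilde\rho$ is comparable to a product norm, and the inequalities expressing the roundness of $\rho_0$ pass to $\tilde\rho$. By Lemma 5.1, $\tau=\tilde\rho(\cdot,1)$ is a kernel.

Put $s_j=u_j+\sigma e_j$ and $M=2S+1$. Then $\|s_j\|\le M$ and $\operatorname{dist}(s_j,E_j)=\sigma$, while $s_i\in E_j$ for $i<j$. Let $W$ consist of the points $s_j/\rho_0(s_j)$, together with their negatives in the symmetric case. This set satisfies the assumption of Lemma 5.4. Let $G$ be the dynamics given there. If $\sigma$ and $\theta$ are small, then $G$ is close to $G_0$ and (F1) holds.

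*Step 3: verification of (F2).* We claim that, with $c_1=\sigma^2/(2M^2)$,

$$\operatorname{dist}(s_j+h,\mathbb R_+W)\ge c_1\|h\|\quad\forall h\in E_j\cap M\mathbb B. \tag{5.2}$$

To see this, let $\ell=\|s_j+h-ts_i\|$ with $t\in\mathbb R$.

- If $i<j$, then $\ell\ge\sigma$.
- If $i=j$, then $\ell\ge|1-t|\sigma$, so $\|h\|\le\ell+|1-t|M\le2M\ell/\sigma$.
- If $i>j$, then $\ell\ge|t|\sigma$, so $\sigma\le\|s_j+h\|\le\ell+|t|M\le2M\ell/\sigma$.

Each case gives $\ell\ge c_1\|h\|$.

Let $x,z\in S\mathbb B$, and let $j$ run along a subsequence with $u_j\to x-z$. Put $y_j=x-s_j$. Then

$$\|y_j-z\|\to\sigma<\varepsilon,\qquad\rho_G(x-y_j)=\rho_0(s_j)\to\tau(x-z).$$

For $x'\in S\mathbb B$ we have $x'-y_j=s_j+(x'-x)$, and $x'-x$ is a limit of vectors in $E_j\cap M\mathbb B$. Hence (5.1) and (5.2) give

$$\liminf_j\rho_G(x'-y_j)\ge\tau(x'-z)+cc_1\|x'-x\|.$$

The functions involved have a common Lipschitz constant, so this estimate is uniform on the compact set $E_k\cap S\mathbb B$. On that set $\|x'-x\|\ge\operatorname{dist}(x,E_k)$. Thus (F2) holds with $\delta=cc_1$. ∎

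## 6. On the emptiness of the minimal time projection set.

The negative results come from flat faces of the dynamics. Let $G\in\mathcal G$ and $w\in\operatorname{bd}G$, and choose $x^*$ with $\langle x^*,w\rangle=\sup_Gx^*=1$. Suppose that bounded sequences $(h_n)\subset\ker x^*$ and $(y_n^*)\subset X^*$ satisfy

$$\langle y_n^*,w\rangle=0,\qquad\langle y_n^*,h_n\rangle=1,\qquad\langle y_m^*,h_n\rangle\le\tfrac12\quad(m\ne n). \tag{6.1}$$

Choose $\theta>0$ small, and then $s>0$ small compared with $\theta$. Put

$$x_n^*=\frac{x^*+sy_n^*}{1-\theta+s^2},\qquad w_n=(1-\theta)w+sh_n.$$

Then, for some $c_0>0$,

$$\langle x_n^*,w_n\rangle=1,\qquad\rho_G(w_n)\le1-c_0,\qquad|\langle x_m^*,w_n\rangle|\le1-c_0\quad(m\neq n). \tag{6.2}$$

The gauge $\rho_1=\max\{\rho_G,\sup_nx_n^*\}$ is arbitrarily close to $\rho_G$ on bounded sets. For symmetric $G$ we use $|x_n^*|$ in this formula. By (6.2), the points $w_n$ have mutual distances bounded away from zero, and $\rho_1=x_n^*$ on $w_n+r\mathbb B$ for some $r>0$ independent of $n$.

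**LEMMA 6.1.** *Let $G_1\in\mathcal G$ and $r>0$. Let $(w_n)\subset\operatorname{bd}G_1$ have mutual distances bounded away from zero. Every nonempty open subset of $\mathcal F$ or $\mathcal C$ contains a target $f_1$ for which there are $x_0\in X$, $t>0$, and $0<r_1\le tr/4$ with the following properties. For $(G',g)$ near $(G_1,f_1)$, put*

$$\phi_n(x)=\inf\{g(y)+\rho_{G'}(x-y):\ y\in x_0-tw_n+r_1\mathbb B\},\qquad x\in x_0+r_1\mathbb B.$$

(a) *If $\Pi_g^{G'}(x)\ne\emptyset$, then $\inf_n\phi_n(x)$ is attained.*

(b) *$\sup_{m,n}|\phi_m(x_0)-\phi_n(x_0)|\to0$ as $(G',g)\to(G_1,f_1)$.*

*Proof.* Start from a target $f$ in the open set. We choose $x_0$, $t$, and $a$ with $a+t<T_f^{G_1}(x_0)$.

In $\mathcal F$, take $t$ small, $f(x_0)<\inf f+t$, and $a=\inf f-2t$. In $\mathcal C$, we may suppose $f=\psi_C$ with $C\ne X$. Take $x_0\notin C$ close to $C$, $a=0$, and $t=T_C^{G_1}(x_0)/2$.

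Let $f_1$ equal $a$ at the points $z_n=x_0-tw_n$ and equal $f$ elsewhere. It belongs to the same space as $f$ and is arbitrarily close to $f$. For small $r_1$ and $\eta$,

$$\Pi_{f_1}^{G_1}(x,\eta)\subset\{z_n:n\in\mathbb N\}\quad\forall x\in x_0+r_1\mathbb B.$$

By Lemma 2.1, the $\eta/2$-minimizers of all nearby problems lie in $\bigcup_n(z_n+r_1\mathbb B)$. Thus $T_g^{G'}=\inf_n\phi_n$ on $x_0+r_1\mathbb B$, and (a) follows.

For (b), note that $\phi_n(x_0)\ge T_g^{G'}(x_0)\to a+t$. A point of $\operatorname{epi}g$ near $(z_n,a)$ gives the matching upper bound, uniformly in $n$. ∎

Observe that the vectors $x-y$ in the definition of $\phi_n$ lie in $t(w_n+\frac r2\mathbb B)$.

**THEOREM 6.2.** *Let $X$ be nonreflexive. The pairs $(G,f)$ such that $\Pi_f^G(x)=\emptyset$ for some $x$ contain an open dense subset of $\mathcal G\times\mathcal F$. The same holds with $\mathcal G_s$ in place of $\mathcal G$, with $\mathcal C$ in place of $\mathcal F$, or with both changes.*

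*Proof.* Fix $G$, $w$, and $x^*$ as above. The space $\ker x^*$ is nonreflexive. By a theorem of James [16], there are bounded sequences $(u_k)$ in this space and $(y_n^*)$ in its dual with $\langle y_n^*,u_k\rangle=1$ for $n\le k$ and $\langle y_n^*,u_k\rangle=0$ for $n>k$.

Extend $y_n^*$ to $X$ by $\langle y_n^*,w\rangle=0$, and put $h_n=u_n-u_{n-1}$ with $u_0=0$. Then (6.1) holds. Let $G_1$ have gauge $\rho_1$, and apply Lemma 6.1. It suffices to find a point with empty projection for every $(G',g)$ near $(G_1,f_1)$.

Put $M=\sup_k\|u_k\|$ and $6\delta=s/(1-\theta+s^2)$. Thus $\langle x_n^*,u_k\rangle$ equals $6\delta$ for $n\le k$ and $0$ for $n>k$.

The convex functions $\rho_{G'}-x_n^*$ are uniformly small on $t(w_n+r\mathbb B)$ when $G'$ is near $G_1$. They are then $\delta/M$-Lipschitz on the concentric balls of half the radius. So each $\phi_n-x_n^*$ is $\delta/M$-Lipschitz on $x_0+r_1\mathbb B$.

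Put $F=\liminf_n\phi_n$. A step $\lambda u_k$, $\lambda>0$, inside this ball changes $F$ by at most $\delta\lambda$. It therefore raises $\phi_n-F$ by at least $4\delta\lambda$ if $n\le k$, and lowers it by at most $2\delta\lambda$ if $n>k$.

Let $\lambda_j=2^{-j}r_1/M$ and $k_0=0$. By Lemma 6.1(b), we may assume $(\phi_n-F)(x_0)\ge-\delta\lambda_0$ for all $n$. For $j\ge1$, choose $k_j>k_{j-1}$ such that

$$(\phi_n-F)(x_{j-1})\ge-\delta\lambda_j\quad\forall n>k_j,$$

and put $x_j=x_{j-1}+\lambda_ju_{k_j}$. These points stay in $x_0+r_1\mathbb B$ and converge to some $x$.

If $k_j<n\le k_{j+1}$, then $(\phi_n-F)(x_j)\ge-3\delta\lambda_j$. The later steps add at least $4\delta\sum_{i>j}\lambda_i=4\delta\lambda_j$. Hence $\phi_n(x)>F(x)\ge\inf_m\phi_m(x)$ for every $n$. By Lemma 6.1(a), $\Pi_g^{G'}(x)=\emptyset$. ∎

The last theorem shows that Lau's assumptions, reflexivity and the Kadec property, do not suffice for Corollary 5.3. Its extreme point argument follows the idea behind the results of Corson [7] and of Fonf and Lindenstrauss [13].

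**THEOREM 6.3.** *There are locally uniformly convex norms on $\ell_2$, arbitrarily close to the usual norm, for which the targets with $\Pi_f(x)=\emptyset$ for some $x$ contain an open dense subset of $\mathcal F$ and of $\mathcal C$.*

*Proof.* Let $G=\mathbb B$, let $w=x^*$ be a unit vector, and put $Y=w^\perp$. Take for $h_n=y_n^*$ a maximal family of unit vectors of $Y$ with mutual inner products at most $1/2$. It is countably infinite and satisfies (6.1). By maximality, there is $c_1>0$ such that

$$\inf_n\langle x_n^*,y\rangle\le-c_1\|y\|\quad\forall y\in Y. \tag{6.3}$$

Let $0<\varepsilon\le\min\{c_0,c_1\}/4$ be small. Put $\nu(x)=\limsup_n|\langle x_n^*,x\rangle|$ and

$$\rho_2(x)=\max\Big\{\|x\|,\ \ \nu(x)+\varepsilon\|x\|,\ \ \sup_n\Big(|\langle x_n^*,x\rangle|+\frac\varepsilon n\|x\|\Big)\Big\}.$$

This norm is arbitrarily close to $\|\cdot\|$.

Each term is a uniformly convex norm. Near any $x\ne0$, the second term dominates all but finitely many terms of the supremum. So $\rho_2$ coincides near $x$ with a finite maximum of uniformly convex norms, which is again uniformly convex. Now suppose $\rho_2(x)=\rho_2(x_k)=1$ and $\rho_2(x+x_k)\to2$. Then $\rho_2\to1$ uniformly on the segments $[x,x_k]$. Applying uniform convexity to a fixed short initial portion of these segments gives $x_k\to x$. Thus $\rho_2$ is locally uniformly convex.

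By (6.2), $\rho_2=x_n^*+\frac\varepsilon n\|\cdot\|$ on balls of a common radius around the points $w_n$. By homogeneity, the same is true around the points $w_n/\rho_2(w_n)$, with some radius $r$. Apply Lemma 6.1 to these normalized points and the unit ball of $\rho_2$, keeping the dynamics fixed. For $g$ near $f_1$ we have

$$\sup_{m,n}|\phi_m(x_0)-\phi_n(x_0)|<\frac{c_1r_1}2,\qquad|\phi_n(x_0+y)-\phi_n(x_0)-\langle x_n^*,y\rangle|\le\frac{\varepsilon r_1}n \tag{6.4}$$

for all $y\in r_1\mathbb B$.

Suppose that $\Pi_g(x)\ne\emptyset$ for every $x$. For $y\in Y\cap r_1\mathbb B$, put

$$\ell_n(y)=\phi_n(x_0)+\langle x_n^*,y\rangle-\frac{2\varepsilon r_1}n,\qquad H(y)=\inf_n\ell_n(y).$$

By (6.4), $\ell_n(y)<\phi_n(x_0+y)$, and the difference tends to zero. Since $\inf_n\phi_n(x_0+y)$ is attained, $H(y)<\liminf_n\ell_n(y)$. Hence $H$ is locally the minimum of finitely many $\ell_n$.

The set $K=\{y\in Y\cap r_1\mathbb B:\ H(y)\ge H(0)\}$ is nonempty, convex, and weakly compact, so it has an extreme point $\bar y$. By (6.3) and (6.4),

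$$c_1\|\bar y\|<c_1r_1/2+2\varepsilon r_1\le c_1r_1,$$

so $\|\bar y\|<r_1$. Choose a nonzero $h\in Y$ annihilated by the finitely many $x_n^*$ that determine $H$ near $\bar y$. Then $\bar y\pm\lambda h\in K$ for small $\lambda>0$, a contradiction. ∎

Three cases are not decided here: spaces that are reflexive but not superreflexive, nonseparable superreflexive spaces, and whether the conclusion of Theorem 5.2 holds for every uniformly convex and uniformly smooth norm on a separable space.

## REFERENCES

[1] E. Asplund, *Averaged norms*, Israel J. Math., 5 (1967), pp. 227–233.

[2] J. M. Borwein and S. Fitzpatrick, *Existence of nearest points in Banach spaces*, Canad. J. Math., 41 (1989), pp. 702–720.

[3] J. M. Borwein and O. Giladi, *Nearest points and delta convex functions in Banach spaces*, arXiv:1510.04471, 2015.

[4] J. M. Borwein and J. D. Vanderwerff, *Convex Functions: Constructions, Characterizations and Counterexamples*, Cambridge University Press, Cambridge, 2010.

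[5] Ş. Cobzaş, *Geometric properties of Banach spaces and the existence of nearest and farthest points*, Abstr. Appl. Anal., 2005, no. 3, pp. 259–285.

[6] G. Colombo, V. V. Goncharov, and B. S. Mordukhovich, *Well-posedness of minimal time problems with constant dynamics in Banach spaces*, Set-Valued Var. Anal., 18 (2010), pp. 349–372.

[7] H. H. Corson, *Collections of convex sets which cover a Banach space*, Fund. Math., 49 (1961), pp. 143–145.

[8] M. M. Day, *Some more uniformly convex spaces*, Bull. Amer. Math. Soc., 47 (1941), pp. 504–507.

[9] F. S. De Blasi, J. Myjak, and P. L. Papini, *Porous sets in best approximation theory*, J. London Math. Soc. (2), 44 (1991), pp. 135–142.

[10] J. Duda, *On the size of the set of points where the metric projection exists*, Israel J. Math., 140 (2004), pp. 271–283.

[11] N. V. Efimov and S. B. Stechkin, *Approximative compactness and Chebyshev sets*, Dokl. Akad. Nauk SSSR, 140 (1961), pp. 522–524.

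[12] P. Enflo, *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math., 13 (1972), pp. 281–288.

[13] V. P. Fonf and J. Lindenstrauss, *Some results on infinite-dimensional convexity*, Israel J. Math., 108 (1998), pp. 13–32.

[14] G. E. Ivanov and L. Thibault, *Infimal convolution and optimal time control problem I: Fréchet and proximal subdifferentials*, Set-Valued Var. Anal., https://doi.org/10.1007/s11228-016-0398-z, 2017.

[15] G. E. Ivanov and L. Thibault, *Infimal convolution and optimal time control problem III: Minimal time projection set*, SIAM J. Optim., 28 (2018), pp. 30–44.

[16] R. C. James, *Weak compactness and reflexivity*, Israel J. Math., 2 (1964), pp. 101–119.

[17] S. V. Konyagin, *Approximation properties of closed sets in Banach spaces and the characterization of strongly convex spaces*, Dokl. Akad. Nauk SSSR, 251 (1980), pp. 276–280.

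[18] J.-L. Krivine and B. Maurey, *Espaces de Banach stables*, Israel J. Math., 39 (1981), pp. 273–295.

[19] K. S. Lau, *Almost Chebyshev subsets in reflexive Banach spaces*, Indiana Univ. Math. J., 27 (1978), pp. 791–795.

[20] S. Reich and A. J. Zaslavski, *Well-posedness and porosity in best approximation problems*, Topol. Methods Nonlinear Anal., 18 (2001), pp. 395–408.

[21] S. Reich and A. J. Zaslavski, *Best approximations and porous sets*, Comment. Math. Univ. Carolin., 44 (2003), pp. 681–689.

[22] S. B. Stechkin, *Approximation properties of sets in normed linear spaces*, Rev. Math. Pures Appl., 8 (1963), pp. 5–18.

[23] W. Szlenk, *The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces*, Studia Math., 30 (1968), pp. 53–61.

[24] H. Topalova and N. Zlateva, *Simultaneous perturbed minimization of a convergent sequence of functions*, arXiv:2310.19749, 2023.
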